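# The least volume of axonal and dendritic arbors in randomly connected projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask how much wire a wiring diagram needs when both axons and dendrites may branch and fibers may not overlap. Arbors are modeled as disjoint connected sets in the cubic lattice. The results hold up to constant factors, with high probability, for independent random connections with sufficiently large convergence $C$ and divergence $D$. Consider a topographic projection with evenly spread, well separated cell bodies, and with $N_1$ inputs, $N_2$ outputs and $M$ connections per receptive field of side $R$. Its least wiring volume per field is $\sqrt{N_1N_2}\,(R+\sqrt M)$. In every nearly optimal layout the mean axonal and dendritic lengths obey $l_al_d\asymp R^2+M$ and $l_d/l_a\asymp C/D$. For a recurrent network of $N$ freely placed neurons with $M$ connections, the least volume is $N\sqrt M$. This extends the $N^{3/2}$ law of Kolmogorov and Barzdin to networks of large degree with branching neurons. The lower bounds follow from a property of all layouts: if a field is wired with volume $L$, then most of its axons pass within a distance of order $L/M$ of most of its dendrites, whether or not they are connected.

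## I. INTRODUCTION

Axons and dendrites fill much of the gray matter. According to the principle of wiring economy, their shapes are those which implement the required connections in the least space. To read connectivity from morphology by this principle, one has to know what the least space is and which arbors attain it.

Chklovskii [1] posed this problem for a topographic projection, in which each output neuron receives $C$ nearby inputs and each input neuron contacts $D$ nearby outputs. For two-dimensional layers he found that the ratio of dendritic to axonal arbor widths should be $\sqrt{C/D}$, and that the two kinds of wire should take equal volumes. His calculation optimizes within one family of mesh-like arrangements. It also lets fibers overlap, and it connects each neuron to all of its nearest potential partners.

In the cortex, fibers compete for space and only a fraction of neighboring neurons are connected. Both facts change the problem. Competition for space pushes targets apart. Sparse connectivity, in turn, might allow large savings if each arbor were shaped to visit only its own partners.

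Here I solve the problem with both features included, up to constant factors and over all possible arbor shapes. For random connections with large convergence and divergence, the answer is the following rule, with lengths measured in fiber diameters: *The product of axonal and dendritic lengths is the area of the receptive field plus the number of connections made within it. Their ratio is such that axons and dendrites take comparable total volumes.*

The three-dimensional wiring problem goes back to Kolmogorov and Barzdin [2,3]. They showed that a network of $N$ neurons with bounded degree fits in a volume of order $N^{3/2}$, and that random networks need this much. For a network with $M$ connections their construction gives volume $M^{3/2}$ (see [4]). Biedl, Thiele and Wood [5] found that the optimal worst-case order is $M\sqrt N$ when vertices are boxes joined by separate wires. With arbitrary connected shapes, volume $N^2$ always suffices. This appears as a scaling estimate in Chklovskii's analysis of all-to-all networks [6], and as a theorem in the work of Alam et al. [7]. The standard lower bounds, from counting contacts and from cutting the network in half, are of order $M$ and $N^{3/2}$.

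To my knowledge the gap between these bounds has remained open, except for bounded degree and for dense networks. For example, with $\sqrt N$ connections per neuron they place the volume between $N^{3/2}$ and $N^2$. I show that for random networks it is $N^{7/4}$, and in general $N\sqrt M$.

In the next section I treat the topographic projection. In Section III I treat a recurrent network whose cell bodies may be placed anywhere. Section IV gives the result on near contacts from which the lower bounds follow. In Section V I compare the theory with anatomy and list its limitations. All proofs are in Methods.

## II. TOPOGRAPHIC PROJECTION IN THREE DIMENSIONS

Take the fiber diameter as the unit of length and represent space by the lattice $\mathbb Z^3$. Two sites are adjacent if they differ by one in a single coordinate. Distances are measured in the maximum norm.

An *arbor* is a finite, nonempty, connected set of sites. Its length, which is also its volume, is the number of its sites. A *wiring diagram* is a bipartite graph between input and output neurons. A *layout* of the diagram gives each input an arbor (its axon) and each output an arbor (its dendrite). All arbors must be disjoint, and the arbors of each connected pair must contain adjacent sites. Additional contacts are allowed; they can be removed at a constant factor in volume [7, Lemma 6]. I denote the total axonal and dendritic lengths by $L_a$ and $L_d$, and put $L=L_a+L_d$.

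The cell bodies lie in the plane $z=0$, in a square array of $B\ge1$ squares of side $R$, called *columns*. Each column holds $N_1$ inputs and $N_2$ outputs. I make two assumptions about their positions.

* They are *well separated*: they are distinct points of $(g\mathbb Z)^2$, where $g$ is an absolute constant fixed in Methods and $R$ is a multiple of $g$.
* They are *evenly spread*: any square of side $s$ contains at most $4(1+N_is^2/R^2)$ cell bodies of layer $i$. Square grids have this property.

Each arbor must contain its cell body and may otherwise go anywhere. Its *radius* is the greatest horizontal distance from the cell body to a site of the arbor. I write $l_a,l_d$ for the mean lengths and $s_a,s_d$ for the mean radii of axons and dendrites.

A diagram is *topographic* if connections join only columns at most two steps apart in each direction. In a *random topographic diagram* all connections are independent. Each input-output pair in the same column is connected with probability $p\in(0,1]$. Other pairs within range may have any probabilities not exceeding $p$. The setting of [1], in which all pairs within a fixed distance are connected, corresponds to $p=1$. Define
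$$
C=pN_1,\qquad D=pN_2,\qquad M=pN_1N_2,\qquad K=\min(C,D).
$$
The first three are the expected convergence, divergence and number of connections within a column. Counting connections between columns changes them by a factor of at most 25.

I write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$, and $X\asymp Y$ if also $Y\lesssim X$. The letter $K_0$ denotes a sufficiently large absolute constant. A statement holds *typically* if it fails with probability $\lesssim e^{-(N_1+N_2)}$. The volume per column will turn out to be
$$
V=\sqrt{N_1N_2}\,\bigl(R+\sqrt M\bigr). \tag{1}
$$

**Theorem 1.** *(a) Every topographic diagram with at most $BM'$ connections has a layout with*
$$
L\lesssim B\sqrt{N_1N_2}\,\bigl(R+\sqrt{M'}\bigr).
$$
*If $N_1\ge N_2$, its axons have radii $\lesssim R\sqrt{N_2/N_1}$ and its dendrites have radii $\lesssim R$.*

*(b) If $K\ge K_0$, then typically the least volume of a layout of a random topographic diagram is $\asymp BV$.*

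The next theorem describes all layouts which come within a given factor of this volume.

**Theorem 2.** *Let $A\ge1$ and $K\ge K_0A^2$. Typically, every layout of a random topographic diagram with $L\le ABV$ satisfies*
$$
L_a\gtrsim BV/A,\qquad L_d\gtrsim BV/A. \tag{2}
$$
*If in addition $M\le R^2$ and $C\ge D$, then every such layout satisfies*
$$
A^{-1}R\sqrt{D/C}\;\lesssim\; s_a\;\lesssim\; AR\sqrt{D/C},\qquad s_d\gtrsim R/A. \tag{3}
$$

For bounded $A$, Eq. (2) gives $L_a\asymp L_d\asymp BV$. This is the rule stated in the Introduction:
$$
l_a\,l_d\asymp R^2+M,\qquad \frac{l_d}{l_a}\asymp\frac CD. \tag{4}
$$

There are two regimes. The projection is *dilute* if $M\le R^2$. In this regime the volume does not depend on $p$: removing most of the connections saves only a constant factor, as long as $K$ stays large. For nearly optimal layouts whose dendrites stay within distance $O(R)$ of their cell bodies, Eq. (3) gives $s_d/s_a\asymp\sqrt{C/D}$. This proves the width rule of [1] without assuming mesh-like arbors.

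The projection is *crowded* if $M\ge R^2$. The volume is then $\sqrt{N_1N_2M}=N_1N_2\sqrt p$, whatever the size of the receptive field.

Here is an intuitive argument for the crowded regime. Arbors of total length about $N_1N_2/r$ can be interleaved so that every axon passes within distance $r$ of every dendrite. Each connection can then be completed by a twig of length $r$. This resembles the design with dendritic spines in [6]. The total cost, $N_1N_2/r+Mr$, is least at $r=p^{-1/2}$. The main content of the lower bound is that fitting every arbor to the particular diagram improves on this by no more than a constant factor.

## III. RECURRENT NETWORK WITH FREELY PLACED NEURONS

One might hope to save more wire by moving the cell bodies. To test this, consider $N$ neurons, each with an axon and a dendrite which must touch each other. No positions are prescribed. The diagram says which axons must touch which dendrites. In a *random network* each ordered pair is connected independently with probability $p$. In the notation above, $N_1=N_2=N$, $K=pN$ and $M=pN^2$.

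**Theorem 3.** *(a) Every network with $N$ neurons and $M'$ connections has a layout inside a cube of volume $\lesssim N\sqrt{N+M'}$.*

*(b) If $K\ge K_0$, then typically the least volume $L$ of a layout of a random network is $\asymp N\sqrt M$.*

*(c) If $A\ge1$ and $K\ge K_0A^2$, then typically every layout of a random network with $L\le AN\sqrt M$ has $L_a,L_d\gtrsim N\sqrt M/A$.*

The lower bound counts only occupied sites, while the upper bound counts the whole enclosing cube. Thus the smallest cube containing the network has side $\asymp N^{1/2}K^{1/6}$.

Part (c) shows how much is gained by having two kinds of arbor. Take $A=\sqrt{K/K_0}$. If either the axons or the dendrites have mean length below a small constant times $\sqrt N$, then $L\gtrsim M\sqrt N$. This exceeds the optimum by a factor of order $\sqrt K$.

In the language of graph theory, every graph with $N$ vertices and $M'\ge N$ edges is a minor of a cubic grid with $O(N\sqrt{M'})$ vertices. For a binomial random graph with sufficiently large mean degree, no subgraph of $\mathbb Z^3$ of smaller order of size typically contains it as a minor. The latter statement follows by applying the lower bound to the edges between two halves of the vertex set, since its proof does not use the contact between the axon and dendrite of one neuron.

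## IV. POTENTIAL CONNECTIVITY

An axon and a dendrite which pass close to each other are said to form a potential synapse [8]. The lower bounds above rest on counting such pairs.

By a *block* I mean either a random network, or one column of a random topographic diagram together with its internal connections. In the second case the cell bodies are fixed, but the arbors may leave the column. For a layout of a block, let $\varphi(r)$ be the fraction of all $N_1N_2$ axon-dendrite pairs which come within distance $r$ of each other.

**Theorem 4.** *Consider a block with $K\ge2$ and fix an integer $r\ge2$. With probability at least $1-2e^{-(N_1+N_2)}$, every layout satisfies*
$$
1-\varphi(r)\;\lesssim\;\frac{L}{rM}+\frac{\log K}{K}, \tag{5}
$$
$$
\varphi(r)\;\lesssim\;\frac{r\min(L_a,L_d)}{N_1N_2}+\frac{pr^2}{K}+\frac1{\sqrt K}. \tag{6}
$$

The reason for Eq. (5) is that a layout seen at resolution $r$ has a short description, of roughly $L/r$ bits. When this is much less than $M$, there are too few coarse pictures to fit a random diagram. Unconnected pairs then cannot be kept apart. Equation (6) expresses excluded volume: only about $r^2$ fibers can pass through a cube of side $r$.

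Together the two bounds identify a characteristic distance. Suppose that $L\lesssim\sqrt{N_1N_2M}$, as in a nearly optimal layout of a recurrent network or a crowded column. For $r=x/\sqrt p\ge2$ they give
$$
1-\varphi\lesssim \frac1x+\frac{\log K}K,\qquad \varphi\lesssim x+\frac{x^2}K+\frac1{\sqrt K}. \tag{7}
$$
For large $K$, few pairs come much closer than $p^{-1/2}$ fiber diameters, and almost all pairs come within a large multiple of that distance.

## V. DISCUSSION

### A. Comparison with anatomical data

A cubic millimeter of cortex contains about $10^5$ neurons and $10^9$ synapses. Wire fills about $0.6\ \mathrm{mm}^3$ of it, divided about equally between axons and dendrites [9]. The equal division agrees with Theorems 2 and 3.

For a rough estimate, treat this piece of cortex as a random network with $p=0.1$ and a single fiber diameter of $0.5\ \mu$m. Then $N\sqrt M$ corresponds to $0.4\ \mathrm{mm}^3$. The expressions $M\sqrt N$ and $M^{3/2}$ correspond to $40$ and $4000\ \mathrm{mm}^3$. The characteristic distance is $1.6\ \mu$m, about the length of a dendritic spine. These figures only check orders of magnitude, because the theorems do not fix numerical factors. In particular, at $p=0.1$ they cannot distinguish $N\sqrt M$ from $N^2$.

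Axons of neighboring pyramidal neurons have been reported to touch dendrites of connected and unconnected cells alike, which has been interpreted as a provision for rewiring [10]. Equation (5) shows that near contacts between most pairs are unavoidable even in a circuit which never changes, provided that its diagram is random and its wiring economical.

The same result limits what can be inferred from morphology. By Eq. (4), arbor lengths determine the ratio $C/D$ up to a constant factor. In the crowded regime they also determine the number of connections. However, proximity at distances well above $p^{-1/2}$ rules out almost no individual connection.

### B. Factors outside the model

I have taken all fibers to have the same caliber and have ignored conduction delays and attenuation. The constants in the proofs are far from optimal.

The lower bounds concern random diagrams. A structured diagram, such as a union of small separate clusters, may need far less wire. The upper bounds hold for all diagrams, so random ones are the most expensive up to a constant factor. Finally, the lower bounds require large convergence and divergence. They do not cover projections with $D=1$, such as the retinal ones discussed in [1].

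## VI. METHODS

I repeatedly use the inequality
$$
N_1+N_2=\frac MD+\frac MC\le\frac{2M}K. \tag{8}
$$

### A. Footprints

Divide $\mathbb Z^3$ into cubic *cells* of integer side $q$, and index the cells by $\mathbb Z^3$. The *footprint* of an arbor is the set of cells which it meets. It is connected under adjacency through faces.

**Lemma 1.** *The footprint $F$ of an arbor of length $\ell$ has at most $8+16\ell/q$ cells. Given one of its cells, $F$ can be specified by a self-delimiting string of at most $6|F|$ bits.*

*Proof.* A walk around a spanning tree of the arbor visits fewer than $2\ell$ sites, counted with repetition. Cut it into at most $1+2\ell/q$ runs of at most $q$ sites. Each run meets at most 8 cells.

A walk around a spanning tree of $F$, started at the given cell, has $2(|F|-1)$ steps. Three bits encode one of the six directions or a stop symbol. ∎

### B. Most pairs are close: proof of Eq. (5)

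The argument compares description length with randomness, as in the incompressibility method [11].

Fix a prefix-free code in which each word describes a set $H$ of input-output pairs. Put $f(H)=|H|/(N_1N_2)$. The probability that $H$ contains all connections of the block is at most $e^{-M(1-f(H))}$. By Kraft's inequality, the sum of $2^{-s}$ over the word lengths $s$ is at most one. A union bound therefore shows that, with probability at least $1-e^{-(N_1+N_2)}$,
$$
M\bigl(1-f(H)\bigr)\le s+N_1+N_2 \tag{9}
$$
for every word of length $s$ whose set $H$ contains all connections.

Take any layout and use cells of side $q=\lfloor r/2\rfloor\ge r/3$. Let $F_v$ be the footprint of arbor $v$. By Lemma 1,
$$
I:=\sum_v|F_v|\le 8(N_1+N_2)+48L/r. \tag{10}
$$
For an axon $u$, let $F_u^+$ consist of $F_u$ and all cells sharing a face with a cell of $F_u$. Let $H_0$ be the set of pairs $(u,v)$ for which $F_u^+$ meets $F_v$. Then $H_0$ contains every connection. Also, every pair in $H_0$ comes within distance $r$, so $\varphi(r)\ge f(H_0)$.

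*Fixed cell bodies.* One cell of each footprint is known in advance. Hence $H_0$ is described by $6I$ bits, in a code which does not depend on the diagram. Equations (8)–(10) give Eq. (5).

*Free cell bodies.* Now $N_1=N_2=N$. Specifying the positions of the footprints could take too many bits, so I record only a hash of each position.

Choose a cell $x_v\in F_v$ for each arbor and put $\gamma=\lceil KI^2/N^2\rceil$. For a vector $\theta\in[0,1)^3$, to be chosen below, record:

* the integer $I$, in self-delimiting form;
* each footprint relative to $x_v$;
* the coordinates of $\theta$, rounded to multiples of $1/(\gamma I)$;
* each number $\theta\cdot x_v \bmod 1$, rounded to a multiple of $1/\gamma$.

These records form a prefix-free code. Since $\log\gamma\lesssim\log K+\log(I/N)$ and $N\log(I/N)\le I$, the length of the record is $\lesssim I+N\log K$.

If $y$ is a cell of $F_v$ or of $F_v^+$, then $\|y-x_v\|_1\le I$. The record therefore provides an estimate of $\theta\cdot y \bmod 1$ with error at most $2/\gamma$ on the circle. Let the record describe the set $H$ of pairs $(u,v)$ such that the estimates for some $y\in F_u^+$ and $y'\in F_v$ differ by at most $4/\gamma$. Then $H\supseteq H_0$.

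If $(u,v)\in H\setminus H_0$, there are distinct cells $y\in F_u^+$ and $y'\in F_v$ for which $\theta\cdot(y-y')$ is within $8/\gamma$ of an integer. For uniformly random $\theta$ this has probability at most $16/\gamma$. There are at most $7I^2$ choices of $(u,y,v,y')$. Hence some $\theta$ gives
$$
|H\setminus H_0|\le112I^2/\gamma\le112N^2/K.
$$
Use that $\theta$. Then $1-\varphi(r)\le1-f(H)+112/K$, and Eqs. (8)–(10) again give Eq. (5). ∎

### C. Excluded volume: proof of Eq. (6)

Put $\delta=2/\sqrt K$. Consider the event that every set of at least $\delta N_1$ inputs has a connection to every set of at least $\delta N_2$ outputs. By Eq. (8), it fails with probability at most
$$
2^{N_1+N_2}e^{-\delta^2M}\le e^{-(N_1+N_2)}.
$$
Assume that it holds.

Use cells of side $r$. For a cell $Q$, let $Q^*$ be the concentric cube of side $5r$. Call an arbor *long* if it has at least $r$ sites, and *short* otherwise. A long arbor which comes within distance $r$ of $Q$ has at least $r$ sites in $Q^*$. There are therefore at most $125r^2$ such arbors. A short arbor meets at most 8 cells, and if it comes within distance $r$ of $Q$ it lies inside $Q^*$.

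I count the pairs within distance $r$ in three groups.

*Pairs with a long dendrite.* Sum over the footprints of the axons. By Lemma 1 there are at most $125r^2(8N_1+16L_a/r)$ such pairs.

*Pairs with a short dendrite and a long axon.* There are at most $125r^2\cdot8N_2$ of these.

*Pairs of short arbors.* Let $a_Q$ and $d_Q$ be the numbers of axons and dendrites lying inside $Q^*$. The number of these pairs is at most $\sum_Qa_Qd_Q$. I claim that for each $Q$,
$$
a_Q\le2\delta N_1+50r^2\quad\text{or}\quad d_Q\le2\delta N_2+50r^2. \tag{11}
$$

To prove this, consider only arbors inside $Q^*$. We may suppose that $a_Q\ge\delta N_1$. Let $t$ be the least height such that at least $\delta N_1$ axons, or at least $\delta N_2$ dendrites, lie entirely in $z\le t$. Suppose it is the axons; the other case is symmetric. By the choice of $t$, fewer than $\delta N_2$ dendrites lie entirely in $z\le t-1$. Fewer than $\delta N_2$ lie entirely in $z\ge t+2$, since these touch none of the axons lying in $z\le t$. Every other dendrite occupies one of the $50r^2$ sites of $Q^*$ at heights $t$ and $t+1$. This proves Eq. (11).

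Each site belongs to 125 of the cubes $Q^*$. Hence $\sum a_Q\le125N_1$ and $\sum d_Q\le125N_2$, and Eq. (11) gives
$$
\sum_Q a_Qd_Q\lesssim\delta N_1N_2+r^2(N_1+N_2).
$$
Adding the three groups, I obtain
$$
\varphi(r)N_1N_2\lesssim rL_a+r^2(N_1+N_2)+\delta N_1N_2 .
$$
By symmetry the same holds with $L_d$ in place of $L_a$. Equation (8) now gives Eq. (6), which completes the proof of Theorem 4. ∎

### D. Lower bounds on arbor sizes

The dilute regime needs one more geometric estimate.

**Lemma 2.** *Suppose that a layout of one column has $\varphi(r)\ge3/4$, where $r\ge2$. Put $e_a=r+R/\sqrt{N_1}$ and $e_d=r+R/\sqrt{N_2}$. Then*
$$
(s_a+e_a)(s_a+e_a+l_d)\gtrsim R^2,\qquad (s_d+e_d)(s_d+e_d+l_a)\gtrsim R^2. \tag{12}
$$

*Proof.* At most a quarter of the axons have radius greater than $4s_a$. Put $\rho=\lceil4s_a+e_a\rceil$. If one of the remaining axons comes within distance $r$ of a dendrite, then its cell body is within horizontal distance $\rho$ of that dendrite.

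For a dendrite of length $\ell$, Lemma 1 covers all such positions by at most $8+16\ell/\rho$ squares of side $3\rho$. Since $N_1\rho^2\ge R^2$, each square contains at most $40N_1\rho^2/R^2$ input cell bodies. Summing over dendrites gives
$$
\varphi(r)\le\frac14+\frac{40\,(8\rho^2+16\rho\, l_d)}{R^2}.
$$
This proves the first inequality. The second is symmetric. ∎

*One block.* Put $U=V$ for a column and $U=N\sqrt M$ for a recurrent network. Let $K\ge K_1A^2$, where $K_1$ is a large absolute constant. Set
$$
r=\lceil c_1AU/M\rceil,
$$
where $c_1\ge2$ is an absolute constant. Since $U/M\ge p^{-1/2}\ge1$, we have $2\le r\le2c_1AU/M$.

Assume the conclusion of Theorem 4 for this $r$, and take any layout with $L\le AU$. Choose first $c_1$ and then $K_1$ large enough. Equation (5) then gives $\varphi(r)\ge3/4$. The implied constants below do not depend on $K_1$.

First suppose that the block is a recurrent network or a crowded column. Then $U\asymp N_1N_2\sqrt p$ and $r\lesssim A/\sqrt p$. The last two terms in Eq. (6) are $\lesssim K_1^{-1/2}$. For large $K_1$ the first term must therefore be bounded below by a positive constant. Thus
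$$
\min(L_a,L_d)\gtrsim N_1N_2/r\gtrsim U/A. \tag{13}
$$
This proves Theorem 3(c).

Next suppose that the block is a dilute column. By symmetry take $N_1\ge N_2$, so that $K=D$. Put
$$
\sigma_a=R\sqrt{N_2/N_1},\qquad \sigma_d=R\sqrt{N_1/N_2}.
$$
Then $\sigma_a\le R\le\sigma_d$, $\sigma_a\sigma_d=R^2$ and $U\asymp N_1\sigma_a=N_2\sigma_d$. Consequently
$$
s_a\le l_a\lesssim A\sigma_a,\qquad s_d\le l_d\lesssim A\sigma_d,\qquad r\lesssim A\sigma_a/K.
$$
Since $N_2\ge K$, the error terms in Lemma 2 satisfy
$$
e_a\lesssim\frac{\sigma_a}{A\sqrt{K_1}},\qquad e_d\lesssim\frac R{A\sqrt{K_1}}. \tag{14}
$$

I draw three conclusions from Eq. (12). In each of them, Eq. (14) allows the error term to be dropped when $K_1$ is large.

1. In the first inequality the second factor is $\lesssim A\sigma_d$. Hence $s_a+e_a\gtrsim\sigma_a/A$, and so $l_a\ge s_a\gtrsim\sigma_a/A$.
2. In the second inequality, either $s_d+e_d\ge R$ or the second factor is $\lesssim AR$. In both cases $s_d+e_d\gtrsim R/A$, and so $s_d\gtrsim R/A$.
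3. Put $\lambda_a=l_a+e_a$ and $\lambda_d=l_d+e_d$. The two inequalities together give $\min(\lambda_a,\lambda_d)(\lambda_a+\lambda_d)\gtrsim R^2$, and therefore $\lambda_a\lambda_d\gtrsim R^2$. Since $\lambda_a\lesssim A\sigma_a$, it follows that $l_d\gtrsim\sigma_d/A$.

Thus $\min(L_a,L_d)\gtrsim U/A$ in the dilute case too, and the radii obey the lower bounds in Eq. (3).

*Many columns.* Apply the above with $2A$ in place of $A$, taking $K_0\ge4K_1$. Call a column good if it satisfies the conclusion of Theorem 4 for the corresponding $r$. By Markov's inequality, at least $3B/4$ columns are good, except with probability $8e^{-(N_1+N_2)}$.

If $L\le ABV$, then in at least $B/2$ columns the arbors belonging to the column have total length at most $2AV$. At least $B/4$ columns have both properties. Summing their bounds proves Eq. (2) and the lower bounds in Eq. (3). The upper bound in Eq. (3) follows from $s_a\le l_a\le AV/N_1$. This proves Theorem 2.

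Taking $A=1$ in Theorems 2 and 3(c) gives the lower bounds in Theorems 1(b) and 3(b). ∎

### E. Routing fibers

I build layouts from an intermediate object. A *scaffold* is a finite graph of maximum degree at most 8. Each of its nodes has an owner (an input or an output), a level $t\in\{0,1,\dots\}$, and a position in $\mathbb Z^2$. Each level has an integer *reach* $w_t\ge1$. The following conditions are required.

* At most $\mu=13600$ nodes share a level and a position.
* Every edge joins a node of some level $t$ to a node of level $t$ or $t+1$, and their positions are at distance at most $w_t$.
* The nodes of each owner induce a nonempty connected subgraph.
* For each connection of the diagram, some edge joins nodes of the two owners.

Put $\nu=\lceil\sqrt{2\mu}\rceil$, $g=2\nu$ and $w_{-1}=0$. The proof of the next lemma adapts the greedy routing of Kolmogorov and Barzdin [2].

**Lemma 3.** *A scaffold yields a layout of height $O(\sum_tw_t)$. A node of level $t$ at position $x$ contributes $O(w_{t-1}+w_t)$ sites to its owner, all within horizontal distance $O(w_{t-1}+w_t)$ of $gx$. If a node of level 0 is alone at position $x$, its owner receives the site $(gx,0)$.*

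*Proof.* Replace each position $x$ by the $\nu^2$ refined positions $\nu x+\{0,\dots,\nu-1\}^2$. Reserve $\mu$ of them, including $\nu x$, for even levels, and $\mu$ others for odd levels. The nodes of any two consecutive levels can then be given distinct refined positions, with a lone node of level 0 placed at $\nu x$. An edge whose lower end has level $t$ now spans a distance of at most $W_t=\nu(w_t+1)$.

Starting at $z=0$, stack horizontal slabs of heights $2\chi_t$, where $\chi_t=16(4W_t+3)$. Represent a node of level $t$ with refined position $(x,y)$ by a vertical rod at $(2x,2y)$. The rod runs through slabs $t-1$ and $t$, or through slab 0 alone if $t=0$. These rods are disjoint.

Consider the edges whose lower end has level $t$. Orient each arbitrarily and give it a color $\kappa\in\{0,\dots,\chi_t-1\}$. Measure heights from the bottom of slab $t$. Route an edge from $(x,y)$ to $(x',y')$ along the straight segments
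$$
(2x,\,2y+1,\,2\kappa)\to(2x'+1,\,2y+1,\,2\kappa)\to(2x'+1,\,2y+1,\,2\kappa+1)\to(2x'+1,\,2y',\,2\kappa+1).
$$
The ends of this path are adjacent to the two rods. Each of its sites has an odd horizontal coordinate, so it meets no rod.

Paths of different colors are disjoint. Two paths of the same color can meet in only two ways. Either their starting nodes have the same second coordinate and are within distance $2W_t+1$, or their ending nodes have the same first coordinate and are within distance $2W_t+1$. Each edge thus conflicts with fewer than $2\cdot8(4W_t+3)=\chi_t$ others. A greedy coloring makes all paths disjoint.

Give each rod to the owner of its node, and each path to the owner of its starting node. The resulting arbors are connected, make all required contacts, and obey the stated bounds. ∎

### F. Wiring a diagram in a shaft

The following construction is the main step in the upper bounds. Bundles of dendrites circulate past stationary bundles of axons. Pairs of bundles which share too many connections are left to a cheaper round with thicker bundles.

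**Lemma 4.** *Let $a$ be a power of two and $n=a^2$. Any diagram with at most $n$ inputs, at most $n$ outputs and $m$ connections has a scaffold with the following properties.*

* *All positions lie in $\{0,\dots,a-1\}^2$, at most 34 nodes share a level and a position, and the maximum degree is at most 3.*
* *Every neuron has a node on the lowest level.*
* *The reaches are an initial part of a sequence which depends only on $a$. Each is at most $a$, and their sum is $O(a+\sqrt m)$.*

*Proof.* Add unconnected neurons so that each side has exactly $n$; they are discarded at the end. Let $J\ge0$ be the least integer with $m\le n4^J$. Since $m\le n^2$, we have $2^J\le a$.

*Assigning connections to rounds.* I treat the rounds in the order $j=J,J-1,\dots,0$. At the start of round $j$, at most $n4^j$ connections are unassigned.

Put $w=a/2^j$. Divide the inputs uniformly at random into $4^j$ groups of size $w^2$, and independently do the same for the outputs. Call a pair of an input group and an output group *light* if at most $16w^2$ unassigned connections join them.

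Fix an unassigned connection. At most $2n$ others share a neuron with it, and each of those falls in the same pair of groups with probability at most $4^{-j}$. Any other connection does so with probability at most $4^{-2j}$. The expected number of unassigned connections in its pair of groups is therefore at most
$$
1+2n4^{-j}+n4^j4^{-2j}\le4w^2.
$$
By Markov's inequality, this pair is light with probability at least $3/4$.

Hence some division puts at least three quarters of the unassigned connections in light pairs. Fix that division and assign those connections to round $j$. At most $n4^{j-1}$ remain. In round 0 the single pair of groups is light, so all connections are eventually assigned.

*Building the scaffold.* Stack the rounds in the order $0,1,\dots,J$, giving round $j$ a total of $4^j$ levels. Each neuron has one *carrier* node on every level, and its carriers on consecutive levels are joined.

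For round $j$, divide the square of positions into $4^j$ tiles of side $w$. If $j\ge1$, number the tiles along a Hamiltonian cycle of the $2^j\times2^j$ grid. On level $t$ of the round, $0\le t<4^j$, place input group $i$ in tile $i$, and place output group $i'$ in tile $i'+t \bmod 4^j$. Each group has one carrier per position of its tile. Every pair of groups then shares a tile on exactly one level.

When a light pair shares a tile, add two nodes there for each of its connections assigned to this round, one for each neuron, and join them. Link the added nodes of each neuron in a path starting at its carrier on that level. There are at most $32w^2$ added nodes, so they fit in the tile with at most 32 per position. With the carriers this makes 34. All degrees are at most 3.

Reach $2w$ suffices for all levels of the round except the last. Give the last level reach $a$, which permits any regrouping for the next round. The reaches in round $j$ add up to at most $3a2^j$. Their total is at most $6a2^J=O(a+\sqrt m)$. ∎

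### G. Upper bounds

*Proof of Theorem 3(a).* Add to the diagram the $N$ contacts between the axon and dendrite of each neuron. Apply Lemma 4 with the least admissible $n\ge N$, and then Lemma 3. The layout lies in a box $\alpha\times\alpha\times\beta$, where $\alpha\lesssim\sqrt N$ and $\alpha\le\beta\lesssim\sqrt{N+M'}$.

It remains to fold the box. Put $b=\lceil(\beta/\alpha)^{1/3}\rceil$, extend the box to length $b^3\alpha$, and cut it into $b^2$ pieces of length $b\alpha$. Stand the pieces in a $b\times b$ array with consecutive pieces side by side. Turn each piece upside down relative to its predecessor, and reflect it in the vertical plane between them.

Two sites which were adjacent across a cut are now mirror images in that plane. If they are in the $i$th row from the plane, join them by a path which leaves the end face for $i$ steps, crosses over, and returns. These paths are nested and disjoint. Whenever both sites are occupied, give the path to the owner of one of them. This restores all adjacencies. The result lies in a cube of side $(b+2)\alpha$, whose volume is $O(\alpha^2\beta)$. ∎

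*Proof of Theorem 1(a).* The construction joins many shafts by the dendritic mesh of [1]. By symmetry take $N_1\ge N_2$. Measure positions in units of $g$, so that a column has side $R'=R/g$ and $N_1\le R'^2$. Put
$$
b=\bigl\lfloor\sqrt{N_1/N_2}\bigr\rfloor,\qquad \sigma=R'/b .
$$
Then $\sqrt{N_2}\le\sigma\le2R'\sqrt{N_2/N_1}$.

Divide each column into a $b\times b$ array of rectangular *patches*, with $\lfloor\sigma\rfloor$ or $\lceil\sigma\rceil$ positions along each side. By even spreading, a patch contains at most $4(1+N_1/b^2)\le20N_2$ inputs. With each patch $P$ associate the diagram formed by these inputs and the at most $25N_2$ outputs in columns within range. Let $m_P$ be its number of connections, so that $\sum_Pm_P\le BM'$.

Let $n=a^2$ be the least power of four which is at least $25N_2$. Then $a<10\sigma\le20\lfloor\sigma\rfloor$. Apply Lemma 4 to each patch with this same $a$. Divide the coordinates of the positions by 20 and round down, then translate the shaft into its patch. Distances do not increase, and at most $34\cdot400=\mu$ nodes share a level and a position. All shafts use the same sequence of reaches. Number their levels from 1.

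On level 0 put one node at each cell body, and join it to the neuron's level-1 carrier in the same patch. For each output, also join its level-1 carriers in patches which share a side. The patches containing these carriers form a rectangle, so the nodes of each output are now connected. Degrees are at most 8. With $w_0=w_1=\lceil10\sigma\rceil$, this is a scaffold for the whole diagram.

By Lemma 3, each arbor contains its cell body. Each node of level 0 contributes $O(\sigma)$ sites, and the shaft over $P$ contributes $O(N_2(\sigma+\sqrt{m_P}))$ sites. There are $Bb^2$ patches, and $b^2N_2\le N_1$. By the Cauchy–Schwarz inequality,
$$
L\lesssim BN_1\sigma+N_2\sqrt{Bb^2\cdot BM'}\lesssim B\sqrt{N_1N_2}\,\bigl(R+\sqrt{M'}\bigr).
$$
All reaches are $O(\sigma)$. The nodes of an input stay in its patch, and those of an output stay in the columns within range. This gives the bounds on the radii. ∎

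Finally, Chernoff's bound shows that a random topographic diagram typically has at most $50BM$ connections, and a random network at most $2M$. The upper bounds in Theorems 1(b) and 3(b) follow. ∎
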